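\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MeanAtt}{\mathsf{MeanAtt}}

\title{Approximating Attention Is Hard Even on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haverbeck et al.\ showed, assuming SETH, that softmax attention with dimension $O(\log n)$ and entries $O(\sqrt{\log n})$ has no truly subquadratic algorithm with a nontrivial entrywise or relative error guarantee. Their proof is compatible with an algorithm that is accurate on almost every token, and SETH has since been refuted. We address both points in the same parameter regime. Under the Hitting Set Conjecture, even a nontrivial \emph{average} error requires nearly quadratic time. More precisely, improving the trivial mean squared error by a fraction $\gamma$ takes essentially $\gamma n^2$ time, so the optimal strategy is to compute $\gamma n$ rows and guess the rest. We then prove the same tradeoff \emph{without any hypothesis, on inputs with independent random entries}, for parallel algorithms with $o(\log n/\log\log n)$ rounds and unlimited local computation. As a by-product, the Orthogonal Vectors conjecture in dimension $O(\log n)$ holds for the wire complexity of constant-depth circuits.
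\end{abstract}

\section{Introduction}

Softmax attention \cite{Vas17} compares each of $n$ queries with each of $n$ keys. Fast approximations try to skip most of these comparisons, and lower bounds tell us how much accuracy they must give up.

Alman and Song \cite{AS23} located a barrier at dimension $d=\Theta(\log n)$ and entry bound $B=\Theta(\sqrt{\log n})$, for inverse-polynomial error. Haverbeck et al.\ \cite{HAP26} extended it to every entrywise error below $1/2$, for values in $[0,1]$, and to every relative error below $1$. Both results assume the Strong Exponential Time Hypothesis (SETH).

Two gaps remain. First, the reduction of \cite{HAP26} hides its answer in as little as one row of the output. It does not exclude a linear-time algorithm that is exact on $99\%$ of the tokens of every input. Second, SETH was refuted in October 2026 \cite{Ope26,Gas26}. The reductions survive under the Orthogonal Vectors Hypothesis (OVH), but it is now more pressing to know what can be proved outright. This leads to our question:

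\begin{center}
\textbf{\emph{Can a fast algorithm beat guessing on a typical token?}}
\end{center}

We show that \textbf{\emph{work $W$ buys essentially $W/n$ rows of the output and no more}}. For arbitrary algorithms we prove this under the Hitting Set Conjecture. For shallow parallel algorithms we prove it unconditionally, with queries and keys that are just random sign matrices.

\paragraph{Contributions.}
Theorem~\ref{thm:general} strengthens the additive lower bound of \cite{HAP26} from the worst entry to the average entry, with an optimal tradeoff between time and accuracy. Its hypothesis implies OVH and is not known to follow from it. Theorem~\ref{thm:shallow} needs no hypothesis and holds on random inputs, but restricts the number of rounds. Within that model it yields the whole main theorem of \cite{HAP26} (Corollary~\ref{cor:uniform}), and its proof gives a new circuit lower bound for Orthogonal Vectors (Corollary~\ref{cor:ov}).

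\section{Related work}

\paragraph{Conditional lower bounds.}
Quadratic hardness of attention at high precision appears in \cite{DWH23,AS23}. Gupta et al.\ \cite{GHS26} reach dimension $2^{\Theta(\log^* n)}$ with polynomially large entries, and Saha, Xu and Ye \cite{SXY26} lower this to any constructible superconstant dimension. The closest work is \cite{HAP26}, which builds on the hardness of approximate closest pair \cite{Rub18}. All these reductions detect a single special pair of vectors. This leaves \textbf{Question (A):} \emph{does attention stay hard when the error is averaged over tokens?}

\paragraph{Unconditional lower bounds.}
Kane and Williams \cite{KW19} record Paturi's question whether the Orthogonal Vectors conjecture holds for constant-depth circuits. Choudhury et al.\ \cite{CLSS26} prove a nearly quadratic bound on wires in dimension $n^{\varepsilon}$. Chukhin \cite{Chu26} proves such a bound on gates in polylogarithmic dimension, and a quadratic bound on wires in logarithmic dimension at depth three. These results do not give a nearly quadratic bound in dimension $O(\log n)$ at larger depths. This leaves \textbf{Question (B):} \emph{can attention be proved hard for shallow computation at the parameters of \cite{HAP26}?}

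\paragraph{Techniques we build on.}
Our answer to (A) uses the gap encoding of Rubinstein \cite{Rub18}, the dummy keys of \cite{HAP26}, and noisy binary search by weighted medians \cite{Hor63,KK07}. Our answer to (B) follows Rossman \cite{Ros08} in planting a structure and locating the first step that combines its parts. It uses random restrictions as in \cite{BH89,LMN93}, and hypercontractivity as in lower bounds for near neighbor search \cite{MNP07,PTW10}. The step that connects them is a covering of the relevant planted pairs by product sets of small total measure.

\section{Nontrivial average error requires quadratic time}

We first consider arbitrary randomized algorithms. After defining the problem, we explain why earlier reductions do not apply and state the tradeoff.

\subsection{Problem formulation}

Logarithms are natural unless marked otherwise. Given constants $C_d,C_B$, we always put
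\[
 d=\lceil C_d\log n\rceil,\qquad B=C_B\sqrt{\log n}.
\]
Running times refer to a word RAM, with numbers given to $O(\log n)$ bits.

\begin{definition}[Attention]
For $Q,K\in[-B,B]^{n\times d}$ and $V\in[0,1]^{n\times d}$, the attention output is $Y=PV$, where
\[
 P_{ij}=\frac{\exp(\ip{Q_i}{K_j}/d)}{\sum_{k}\exp(\ip{Q_i}{K_k}/d)}.
\]
\end{definition}

The problems studied in \cite{HAP26} ask for a matrix $T$ with $\|T-Y\|_{\ell_\infty}\le\eta_{\rm abs}$, or with $\|T-Y\|_{\mathcal S_p}\le\eta_{\rm rel}\|Y\|_{\mathcal S_p}$ in a Schatten norm. We relax the first requirement as follows.

\begin{problem}[Approximating attention on average]
Given $Q,K,V$ as above, $\MeanAtt(n,d,B,\gamma)$ asks for $T\in\mathbb R^{n\times d}$ with
\[
 \frac1{nd}\,\E\|T-Y\|_F^2\le\frac{1-\gamma}{4},
\]
where the expectation is over the coins of the algorithm.
\end{problem}

Answering $1/2$ everywhere achieves $\gamma=0$. Computing $\lceil\gamma n\rceil$ rows and answering $1/2$ elsewhere achieves any $\gamma\ge1/n$ with $O(\gamma n^2d)$ arithmetic operations. Entrywise error $\eta_{\rm abs}<1/2$ gives the constant $\gamma=1-4\eta_{\rm abs}^2$.

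\begin{hypothesis}[Hitting Set Conjecture, HSC \cite{AVW16}]
For every $\varepsilon>0$ there is $c>0$ such that no bounded-error algorithm decides the following in time $O(n^{2-\varepsilon})$. Given two lists of $n$ vectors in $\{0,1\}^{\lceil c\log n\rceil}$, is every vector of the first list orthogonal to some vector of the second?
\end{hypothesis}

OVH is the same statement with ``every vector'' replaced by ``some vector'', and it follows from HSC \cite{AVW16}. To our knowledge, both remain open after the refutation of SETH.

\subsection{Existing lower bounds depend on a single row}

In the reduction of \cite{HAP26}, row $i$ of $Y$ indicates whether query $i$ has a close key, and the task is to decide whether any row does. If a constant fraction of the rows do, computing a few random rows finds one. If a vanishing fraction do, answering ``no'' for every row is right almost everywhere. So an algorithm with constant average error does not help with this decision. Table~\ref{tab} compares the known bounds with ours.

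\begin{table}[ht]
\centering\small
\caption{Nearly quadratic lower bounds at $d=\Theta(\log n)$ and $B=\Theta(\sqrt{\log n})$. The first two are stated under SETH, but their proofs need only OVH.}
\label{tab}
\begin{tabular}{lllll}
\toprule
Result & Assumption & Algorithms & Inputs & Additive error excluded\\
\midrule
\cite{AS23} & SETH & all & worst case & maximum $\le n^{-\Theta(1)}$\\
\cite{HAP26} & SETH & all & worst case & maximum $<1/2$\\
Theorem~\ref{thm:general} & HSC & all & worst case & mean $<1/2$\\
Theorem~\ref{thm:shallow} & none & shallow & i.i.d. & root mean square $<1/2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Computing some rows and guessing the rest is optimal}

\begin{theorem}\label{thm:general}
Fix $q\in(0,1)$. Assuming HSC, there are $C_d,C_B>0$ such that:
\begin{enumerate}
\item[(a)] For all constants $\gamma_0\in(0,1]$ and $\alpha\in[0,1]$, with $\gamma=\gamma_0n^{-\alpha}$, the problem $\MeanAtt(n,d,B,\gamma)$ cannot be solved in time $O(\gamma n^{2-q})$.
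\item[(b)] For every constant $\eta<1/2$, no algorithm with running time $O(n^{2-q})$ guarantees $\frac1{nd}\E\sum_{i,k}|T_{ik}-Y_{ik}|\le\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Suppose every vector $a$ of the first list has an orthogonal partner. One attention row can ask whether $a$ has a partner of index less than $t$. Each row keeps weights on the possible positions of the first partner, asks about their weighted median, and reweights according to the approximate answer. The total weight barely grows, while every gain in squared error over guessing raises the weight of the true position. A search therefore gains only $O(\log n)$ before it finds a partner. Reassigning finished rows to unsolved vectors, we find all partners with $O(\gamma^{-1}\log^2n)$ calls. The full proof is in Appendix~\ref{app:general}.
\end{proof}

\section{Shallow algorithms fail unconditionally on random inputs}

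We now remove the hypothesis, and the need for adversarial inputs, for algorithms with few rounds of communication.

\subsection{Problem formulation}

\begin{definition}[Parallel algorithm]\label{def:model}
A \emph{$(W,h,s)$-algorithm} has $W$ processors and any number of memory cells. There are $2n$ input cells, holding the rows $Q_i$ and the pairs $(K_j,V_j)$. Every processor and every other cell belongs to one of $h\ge1$ rounds.

In its round, a processor adaptively reads at most $s$ cells, each an input cell or a cell of an earlier round. It then sends one message each to at most $s$ cells of its own round, with priorities in $[n]$. A cell keeps the message with the lexicographically least pair (priority, sender), together with that pair. It is blank if it receives nothing. Each output row is a function of a designated cell.

All local computations are arbitrary functions and may use shared randomness. Messages have unlimited length. A family of algorithms is \emph{shallow} if $h\log(s\log n)=o(\log n)$.
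\end{definition}

For example, polylogarithmic $s$ and $h=o(\log n/\log\log n)$ are allowed. The model contains AND/OR/NOT circuits of that depth with $W$ wires. It also contains concurrent-write PRAMs with that many steps and work $W$, even with exact real arithmetic. It supports hashing, data-dependent routing and softmax sampling. It does not support exact summation of $n$ numbers.

\begin{problem}[Attention on random inputs]\label{prb:random}
Fix $\theta\in(0,1)$. All entries of $Q,K,V$ are independent. Those of $Q$ and $K$ are uniform in $\{-B,B\}$, and those of $V$ are Bernoulli with mean $\theta$. Minimize $\frac1{nd}\E\|T-Y\|_F^2$.
\end{problem}

Ignoring the input and answering $\theta$ everywhere has error $\sigma^2:=\E(Y_{11}-\theta)^2$.

\subsection{The advantage over guessing is proportional to the work}

\begin{theorem}\label{thm:shallow}
Fix $q,\delta\in(0,1)$. There are $C_d,C_B>0$ such that the following holds in Problem~\ref{prb:random} for all large $n$ and all $\theta$. We have $\sigma^2\ge(1-\delta)\theta(1-\theta)$, and every $(W,h,s)$-algorithm with $W\ge n$ and $s\ge2$ satisfies
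\[
 \frac1{nd}\,\E\|T-Y\|_F^2\ \ge\ \sigma^2-\frac{W(s\log n)^{18h}}{n^{2-q}}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
To beat guessing on row $i$, the algorithm must combine query $i$ with the value of a key it attends to. Such a query and key resemble a pair of $\rho$-correlated sign vectors, for a small constant $\rho$. Plant such a pair in a random input and consider the first step that depends on both vectors. The pairs for which such a step exists are covered by polynomially many product sets. In a shallow algorithm, each intermediate value reacts to a random row with probability about $1/n$, so these sets have total measure about $W/n^2$. By hypercontractivity, weak correlation increases this measure by only $n^{O(\rho)}$. The full proof is in Appendices~\ref{app:join} and~\ref{app:shallow}.
\end{proof}

The dependence on $W/n^2$ is optimal. In one round, $n$ processors can sample a key $J$ from row $i$ of $P$, up to total variation $o(1)$: they add Gumbel noise to the logits and use the negated scores, rounded to $n$ levels, as priorities. Answering $V_J$ has error $\theta(1-\theta)-\sigma^2+o(1)$. For fixed $\theta$ and $\delta<1/2$, treating $\lfloor W/n\rfloor\le n$ rows in this way improves on $\sigma^2$ by $\Omega(W/n^2)$.

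\begin{corollary}\label{cor:uniform}
Fix $\eta_{\rm abs}\in[0,1/2)$, $\eta_{\rm rel}\in[0,1)$ and $q\in(0,1)$. There are $C_d,C_B>0$ such that every shallow algorithm with entrywise error $\eta_{\rm abs}$, or with relative error $\eta_{\rm rel}$ in any Schatten norm, has $W\ge n^{2-q}$ for all large $n$. The guarantee need only hold in mean square over the coins.
\end{corollary}

\begin{corollary}\label{cor:ov}
For every $q\in(0,1)$ there is $C>0$ with the following property. Unbounded fan-in AND/OR/NOT circuits of depth $o(\log n/\log\log n)$ that decide Orthogonal Vectors on two lists of $n$ vectors of dimension $\lceil C\log n\rceil$ have at least $n^{2-q}$ wires for all large $n$.
\end{corollary}

\section{Conclusion}

The difficulty of attention extends to typical tokens. Under HSC, the best possible gain over guessing is essentially the fraction of the $n^2$ comparisons that an algorithm can afford. For shallow algorithms the same law holds unconditionally on random inputs. We do not know whether OVH suffices for Theorem~\ref{thm:general}, or whether Theorem~\ref{thm:shallow} extends to algorithms that can compute long sums exactly.

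\appendix
\section{Proofs}

Appendices~\ref{app:source} and~\ref{app:general} prove Theorem~\ref{thm:general}. Appendix~\ref{app:join} contains the main estimate for parallel algorithms. Appendices~\ref{app:shallow} and~\ref{app:cor} deduce Theorem~\ref{thm:shallow} and the corollaries.

\subsection{Encoding a search step as an attention row}\label{app:source}

We need a version of the reduction of \cite{Rub18} that turns each vector of the first list into a single query. We include its derivation from the following codes.

\begin{fact}[\cite{GS96,SAK01}]\label{fact:codes}
Fix a prime $p\ge13$. For every power $\ell$ of $p$, one can construct in time $\mathrm{poly}(\ell)$ linear codes $\mathcal C,\mathcal C'\subseteq\mathbb F_{p^2}^{12\ell}$ with the following properties. The projection of $\mathcal C$ to the first $\ell$ coordinates is onto. Coordinatewise products of two words of $\mathcal C$ lie in $\mathcal C'$. Distinct words of $\mathcal C'$ differ in at least $6\ell$ places.
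\end{fact}

These are the one-point codes of degrees $3\ell$ and $6\ell$ on a curve of the Garcia--Stichtenoth tower with genus at most $\ell$ and at least $(p-1)\ell$ further rational points.

\begin{lemma}\label{lem:gap}
For every $\zeta>0$ there is $C$ such that, for all large $m$, there are a set $Z$ with $|Z|\le e^{\zeta m}$, integers $L,d_0$ with $m/C\le L\le d_0\le Cm$, and maps $\varphi:\{0,1\}^m\to\{0,1\}^{d_0}$ and $\psi:\{0,1\}^m\times Z\to\{0,1\}^{d_0}$ with
\begin{align*}
 \ip ab=0&\implies \ip{\varphi(a)}{\psi(b,z)}=L\quad\text{for some }z\in Z,\\
 \ip ab\ne0&\implies \ip{\varphi(a)}{\psi(b,z)}\le L-m/C\quad\text{for all }z\in Z.
\end{align*}
The maps take time $\mathrm{poly}(m)$, and $Z$ can be listed in time $|Z|\,\mathrm{poly}(m)$.
\end{lemma}

\begin{proof}
Take a prime $p\ge13$ with $48\log p\le\zeta(p-1)$. Let $\ell$ be the largest power of $p$ that is at most $m/(p-1)$, and let $R=\lceil m/((p-1)\ell)\rceil$. Then $R\ell\le2m/(p-1)$. Pad $a$ with zeros and cut it into blocks $a_{r,t}$ of length $\ell$, for $r\in[R]$ and $t\in[p-1]$. Extend each block to a word $\hat a_{r,t}\in\mathcal C$, and do the same for $b$.

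The word $c_r=\sum_t\hat a_{r,t}\hat b_{r,t}$ lies in $\mathcal C'$. Each of its first $\ell$ coordinates is a sum of $p-1$ bits. Hence $\ip ab=0$ if and only if every $c_r$ vanishes on those coordinates. Let $Z$ be the set of $R$-tuples of words of $\mathcal C'$ that vanish there. Then $|Z|\le p^{24\ell R}\le e^{\zeta m}$.

Index the new coordinates by $(r,x,\xi)\in[R]\times[12\ell]\times\mathbb F_{p^2}^{p-1}$. Let $\varphi(a)$ be $1$ exactly where $\xi=(\hat a_{r,t}(x))_t$. Let $\psi(b,z)$ be $1$ exactly where $\sum_t\xi_t\hat b_{r,t}(x)=z_r(x)$. Their inner product counts the pairs $(r,x)$ with $c_r(x)=z_r(x)$. It equals $L=12\ell R$ if $z=(c_r)_r$, and is at most $L-6\ell$ otherwise. Since $\ell\ge m/p^2$ and $d_0=O_p(m)$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:row}
Fix $c>0$ and $\varepsilon\in(0,1)$. There are $C_d,C_B$ such that the following holds for large $n$, with $N=\lceil n^{1+\varepsilon}\rceil$, $d=\lceil C_d\log N\rceil$ and $B=C_B\sqrt{\log N}$.

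From $b_0,\dots,b_{n-1}\in\{0,1\}^{\lceil c\log n\rceil}$ one can build $K\in[-B,B]^{N\times d}$ and $V\in\{0,1\}^{N\times d}$ in time $\tilde O(N)$. From a vector $a$ and an index $0\le t<n$ one can build a query in $[-B,B]^d$ in time $\mathrm{polylog}(n)$. All entries of its attention output are equal, and lie within $N^{-3}$ of the indicator that $\ip a{b_j}=0$ for some $j<t$.
\end{lemma}

\begin{proof}
Write indices with $k=\lceil\log_2n\rceil$ bits. For each $j$, the set of $k$-bit numbers $t>j$ is a union of at most $k$ subcubes, according to the highest bit where $t$ and $j$ differ. Membership of $t$ in a subcube says that $(t,\mathbf 1-t)\in\{0,1\}^{2k}$ is orthogonal to a fixed mask. Put $a'=(a,t,\mathbf 1-t)$, and form the at most $nk$ vectors $b'=(b_j,\text{mask})$. The indicator in the lemma is $1$ exactly when $a'$ is orthogonal to some $b'$.

These vectors have length $m=\Theta(\log n)$. Apply Lemma~\ref{lem:gap} with $\zeta$ so small that $|Z|\le n^{\varepsilon/2}$, and choose $C_d$ so that $d\ge2d_0$. Let $\Delta=m/C$ and $\mu=(L-\Delta/2)/d_0\in[0,1]$. The query is $B(\varphi(a'),\mathbf 1_{d_0},\mathbf 0)$. For each $b'$ and $z$ there is a key $B(\psi(b',z),-\mu\mathbf 1_{d_0},\mathbf 0)$ with value $\mathbf 1_d$. There are fewer than $N$ of these. As in \cite{HAP26}, the remaining keys are dummies with key and value zero.

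A non-dummy key has logit $\frac{B^2}{d}(\ip{\varphi(a')}{\psi(b',z)}-L+\Delta/2)$. Since $\Delta/d$ is bounded below, we can choose $C_B$ with $B^2\Delta/(2d)\ge5\log N$. If the indicator is $1$, some logit is at least $5\log N$, while the dummies have total unnormalized weight at most $N$. If it is $0$, all non-dummy logits are at most $-5\log N$, while the dummies have weight at least $1$. In both cases the output is within $N^{-4}$ of the indicator. This leaves room to round the entries to $O(\log n)$ bits.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Take $c$ from HSC for the exponent $2-q/3$, and take $C_d,C_B$ from Lemma~\ref{lem:row} with $\varepsilon=q/4$. Suppose an algorithm contradicts (a). It must write its output, so $\alpha\le1-q$. We call it at length $N$ and write $\gamma=\gamma_0N^{-\alpha}$.

\paragraph{The procedure.}
Call a vector $a$ of the first list \emph{solved} once we have found $j$ with $\ip a{b_j}=0$. Each of the $N$ rows runs one \emph{search} at a time. A new search takes an unsolved vector $a$ that currently occupies the fewest rows, and sets weights $\omega_0=\dots=\omega_{n-1}=1$. A \emph{pivot} is an index $t$ such that $\sum_{j<t}\omega_j$ and $\sum_{j>t}\omega_j$ are both at most $(\frac12+n^{-3})\sum_j\omega_j$. Repeat the following steps.
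\begin{enumerate}
\item In each row, find a pivot $t$ and test whether $\ip a{b_t}=0$. If so, mark $a$ solved, start a new search in this row, and repeat the step for this row. Other searches for $a$ continue.
\item Call the algorithm on the $N$ queries $(a,t)$. In each row, average the output entries, clip the result to $[0,1]$, and map it affinely to $x\in[-1,1]$.
\item In each row, multiply $\omega_j$ by $1+x/2$ for $j<t$, by $0$ for $j=t$, and by $1-x/2$ for $j>t$.
\end{enumerate}
Answer ``yes'' as soon as all vectors are solved. Answer ``no'' after $R_0=\lceil54\gamma^{-1}\log^2n\rceil$ calls, or if all weights of a search vanish. A ``yes'' is always correct. Note that $R_0\le n^2$ for large $n$.

\paragraph{Number of searches.}
List the vectors in reverse order of being solved, with unsolved vectors first. Whenever a search starts for the $r$-th vector, at least $r$ vectors are unsolved. That vector then occupies at most $N/r$ rows, and none of its searches has ended. So it has at most $N/r+1$ searches in total. Summing over $r$ gives at most $2N\log n$ searches.

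\paragraph{Each search gains little.}
Assume that every $a$ has an orthogonal partner. In a search for $a$, let $j^*$ be the least index of a partner. At each call we have $t\ne j^*$. Put $y=1$ if $j^*<t$ and $y=-1$ otherwise, and define the \emph{gain} of this row as
\[
 g=1-(x-y)^2=2xy-x^2 .
\]
Step 3 multiplies $\omega_{j^*}$ by $1+xy/2\ge e^{g/4}$, because $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. It multiplies the total weight by at most
\[
 (\tfrac12+n^{-3})\big((1+x/2)+(1-x/2)\big)=1+2n^{-3}.
\]
Hence $0<\omega_{j^*}\le2n$ throughout, and the gains of one search sum to at most $4\log(2n)$. The total gain over all rows and calls is therefore at most $9N\log^2n$.

\paragraph{Each call gains much.}
By Lemma~\ref{lem:row}, the exact output of a row is within $N^{-3}$ of $(1+y)/2$. Averaging and clipping do not increase the mean squared error. Conditioned on the past, the expected total gain of a call is thus at least $N(\gamma-O(N^{-3}))\ge\gamma N/2$. If $R$ is the number of calls made, then $\E R\cdot\gamma N/2\le9N\log^2n$. Markov's inequality gives $\Pr[R=R_0]\le1/3$. So the answer is ``yes'' with probability at least $2/3$.

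\paragraph{Running time.}
A lazily created segment tree scales an interval of weights, or finds a pivot, with $O(\log n)$ additions, multiplications and comparisons of nonnegative numbers. Floating point numbers of $O(\log n)$ bits keep relative errors below $n^{-4}$ over $n^2$ updates, which suffices for the pivot condition. The total time is
\[
 \tilde O\big(\gamma^{-1}(\gamma N^{2-q}+N)\big)=\tilde O(N^{2-q})=O(n^{2-q/3}).
\]
This contradicts HSC and proves (a).

For (b), put $\kappa=1/2-\eta$. Since $|x-y|=1-xy$, the guarantee makes the expected average of $xy$ over the rows at least $2\kappa-O(N^{-3})\ge\kappa$. Use $\kappa x$ in place of $x$. The expected average gain is then at least $2\kappa^2-\kappa^2$, and the same proof applies with $\gamma=\kappa^2$. \qed

\subsection{Shallow algorithms rarely combine a correlated pair}\label{app:join}

Write $Q_i=Ba_i$ and $K_j=Bb_j$ with sign vectors $a_i,b_j$. Let $X$ be a random input as in Problem~\ref{prb:random}. In this subsection $d$ is arbitrary.

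A \emph{query change} $u=(i,a)$ replaces $a_i$ by $a$. A \emph{key change} $w=(j,b,v)$ replaces $(b_j,V_j)$ by $(b,v)$. A random change has a uniform index and fresh entries from the input distribution. The two changes give four inputs $X,X^u,X^w,X^{uw}$. A function $f$ \emph{depends on $u$} if $f(X)\ne f(X^u)$ or $f(X^w)\ne f(X^{uw})$, and likewise for $w$. It \emph{joins} $u$ and $w$ if it depends on both.

We identify a cell with its content, and a processor with the list of addresses and contents it reads. Let $\nu_\rho$ be the law of $(u,w)$ in which the pairs $(a(k),b(k))$, $k\in[d]$, are independent pairs of uniform signs with correlation $\rho$, and $i,j,v$ are independent of everything else.

\begin{proposition}\label{prop:join}
Let $n$ be large and $\rho\in(0,1)$. Consider a deterministic $(W,h,s)$-algorithm with at most $n^8$ non-input cells. For $(u,w)\sim\nu_\rho$ independent of $X$,
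\[
 \Pr[\text{some processor or cell joins $u$ and $w$}]\le W(s\log n)^{9h}\,n^{-2+14\rho}.
\]
\end{proposition}

We may assume $W\le n^2$. We use two standard results, both stated in \cite{OD14}. An \emph{$r$-restriction} independently leaves each Boolean variable free with probability $r$, and otherwise fixes it uniformly.

\begin{fact}[Switching lemma \cite{Has86}]\label{fact:switch}
After an $r$-restriction, a DNF of width $D$ has decision tree depth at least $\ell$ with probability at most $(5rD)^\ell$.
\end{fact}

\begin{fact}[Hypercontractivity]\label{fact:hyper}
For $\rho$-correlated uniform sign vectors $a,b$ and real functions $F,G$, we have $\E F(a)G(b)\le\|F\|_{1+\rho}\|G\|_{1+\rho}$.
\end{fact}

For a function $f$ of the input, put
\[
 \lambda_f(X)=\Pr_u[f(X^u)\ne f(X)]+\Pr_w[f(X^w)\ne f(X)].
\]
Let $\lambda(X)$ be the maximum of $\lambda_f(X)$ over all processors and cells, including the input cells.

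\begin{lemma}\label{lem:stable}
With $\ell=\lceil14\log_2n\rceil$, we have $\E\lambda(X)^2\le(\ell^4+4)(10s\ell^2)^{2h}/n^2$.
\end{lemma}

\begin{proof}
Draw independent inputs $X^{(0)},X^{(1)}$ and a uniform $z\in\{0,1\}^{2n}$. Let $X$ take its $m$-th input cell from $X^{(z_m)}$. Let $H_f$ be the number of bits of $z$ whose flip changes $f$, and let $H=\max_fH_f$. The unused cells are fresh samples, so $\E[H_f\mid X]=n\lambda_f(X)$. By Jensen's inequality, $n^2\E\lambda^2\le\E H^2$. Now fix $X^{(0)},X^{(1)}$ and regard everything as a function of $z$.

We first record how a decision tree of depth $D$, with arbitrary outputs, shrinks under an $r$-restriction. If the restricted tree has depth at least $\ell$, a random completion reads at least $\ell$ free variables with probability at least $2^{-\ell}$. On the other hand, the path of a fixed $z$ contains $\ell$ free variables with probability at most $(rD)^\ell$. So the restricted depth is at least $\ell$ with probability at most $(2rD)^\ell$.

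Apply one $r$-restriction per round, with $r=1/(10s\ell^2)$. We maintain that all processors and cells so far have decision trees of depth at most $\ell^2$. Input cells have depth at most $1$. A processor of the next round has a tree of depth at most $s\ell^2$. After the restriction its depth is below $\ell$, except with probability $2^{-\ell}$.

For a cell of this round and a pair (priority, sender), consider the event that the cell receives a message with this or a smaller pair. It is a DNF of width $s\ell^2$. By Fact~\ref{fact:switch}, the same restriction reduces its depth below $\ell$, except with probability $2^{-\ell}$. Binary search finds the winning pair, if there is one, with $\lceil\log_2(n^3+1)\rceil<\ell$ such tests. The tree of the winner then gives the message. So the cell has depth at most $\ell^2$.

Over all rounds there are at most $W+n^9W\le2n^{11}$ bad events. With probability at least $1-n^{-2}$, none occurs.

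The combined restriction can be sampled by drawing $z$ and then freeing each variable with probability $r^h$. Given $z$, choose $f$ with $H_f=H$. Let $H'$ count the free variables among the $H$ bits whose flip changes $f$. Then $\E[H'^2\mid z]\ge r^{2h}H^2$. Also $H'\le2n$ always, and $H'\le\ell^2$ if no bad event occurs. Therefore $r^{2h}\E H^2\le\ell^4+4$.
\end{proof}

\begin{lemma}\label{lem:cover}
Fix $X$. The pairs $(u,w)$ joined by some processor or cell are covered by at most $n^{12}$ product sets $U\times U'$ with
\[
 \sum\Pr[u\in U]\Pr[w\in U']\le8sW\lambda(X)^2 .
\]
\end{lemma}

\begin{proof}
For each non-input cell, each priority and each processor of the same round, introduce a \emph{port}. Its value is the message that this processor sends to this cell with this priority, or blank. A cell can be viewed as inspecting its ports in order until it finds a message. A processor inspects the cells it reads. In both cases, the value of the inspecting object $f$ determines, and is determined by, the list of inspected objects and their values.

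For each such $f$ and each object $g$ that it can inspect, take the product of
\begin{align*}
 U_{f,g}&=\{u: f(X^u)\ne f(X),\text{ and $f$ inspects $g$ on $X$ or on $X^u$}\},\\
 U'_g&=\{w: g(X^w)\ne g(X)\}.
\end{align*}
Take also the sets with the roles of $u$ and $w$ exchanged. There are at most $2(W(n^8+2n)+n^9W)\le n^{12}$ sets.

Suppose that $u$ and $w$ are joined. Let $f$ be the first object in the order of computation that joins them. It is not an input cell. It is not a port either, since a port is a function of its processor. Some object that $f$ inspects on $X$ is not constant on the four inputs, since otherwise $f$ would be constant on them. The first such object is inspected on all four inputs. It depends on exactly one change, say $u$. Hence $f(X^u)\ne f(X)$.

If no object inspected on $X$ or on $X^u$ depended on $w$, then neither would $f$. So some such object $g$ depends on $w$. Since $g$ precedes $f$, it does not depend on $u$, and thus $g(X^w)\ne g(X)$. This shows $(u,w)\in U_{f,g}\times U'_g$.

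It remains to add up the measures. A processor $f$ inspects at most $2s$ cells on $X$ and $X^u$ together. Hence $\sum_g\Pr[U_{f,g}]\le2s\lambda$, while $\Pr[U'_g]\le\lambda$ for every cell $g$. So processors contribute at most $2sW\lambda^2$.

For a cell $f$ we have $\Pr[U_{f,g}]\le\lambda$. A change that alters a processor alters at most $2s$ of its ports, so the sum of $\Pr[U'_g]$ over all ports is at most $2sW\lambda$. Each port belongs to one cell, so cells also contribute at most $2sW\lambda^2$. Exchanging $u$ and $w$ doubles the bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:join}]
Consider a product set with $\mu=\Pr[U]\Pr[U']$. Apply Fact~\ref{fact:hyper} to $F(a)=\Pr_i[(i,a)\in U]$ and $G(b)=\Pr_{j,v}[(j,b,v)\in U']$. These functions take values in $[0,1]$, so
\[
 \nu_\rho(U\times U')\le\mu^{1/(1+\rho)}\le\mu^{1-\rho}\le n^{14\rho}(\mu+n^{-14}).
\]
The last inequality follows by treating $\mu\ge n^{-14}$ and $\mu<n^{-14}$ separately. Sum over the sets of Lemma~\ref{lem:cover} and average over $X$. By Lemma~\ref{lem:stable}, the probability in question is at most
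\[
 n^{14\rho}\big(8sW\,\E\lambda^2+n^{-2}\big)\le9sW(\ell^4+4)(10s\ell^2)^{2h}\,n^{-2+14\rho}.
\]
For large $n$, both $9(\ell^4+4)$ and $(10\ell^2)^2$ are at most $(\log n)^{9/2}$. This gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shallow}}\label{app:shallow}

Let $I(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$, and set
\[
 \rho=\min\{\delta/10,\ q/30\},\qquad \varepsilon=q/4,\qquad C_d=(1-\varepsilon)/I(\rho).
\]
Since $I(\rho)\le\rho^2$, we have $2^{-d}\le n^{-2}$. Put $S_{ij}=\ip{a_i}{b_j}$. The logits are $\beta S_{ij}$, where $\beta=B^2/d$ tends to $C_B^2/C_d$. The next lemma is a form of the familiar low-temperature behavior of the random energy model.

\begin{lemma}\label{lem:scores}
If $C_B$ is a large enough constant, then for all large $n$ and all $i$,
\[
 \E\sum_{j:\,S_{ij}<\rho d}P_{ij}\le2n^{-2}
 \qquad\text{and}\qquad
 \E\sum_jP_{ij}^2\ge1-10\rho .
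\]
\end{lemma}

\begin{proof}
The scores $S_j=S_{ij}$ are independent copies of a sum $S$ of $d$ uniform signs. For fixed $x\in(0,1)$, we have $\Pr[S\ge xd]=e^{-dI(x)+O(\log d)}$. By convexity, $C_dI(2\rho)\ge2(1-\varepsilon)\ge3/2$. Hence $n\Pr[S\ge2\rho d]\to0$, and there is $\rho'\in(\rho,2\rho)$ with $C_dI(\rho')=1-\varepsilon/2$.

Except with probability $\exp(-n^{\varepsilon/3})$, some score is at least $\rho'd$. In that case the keys with score below $\rho d$ receive total attention at most $n^{1-C_B^2(\rho'-\rho)}$. This is at most $n^{-2}$ for large $C_B$, which proves the first bound.

For the second bound, let $M=\max_jS_j$ and $\Gamma=\sum_je^{\beta(S_j-M)}-1$. The largest attention weight is $1/(1+\Gamma)$. For $t$ in the support of $S$,
\begin{equation}\label{eq:ratio}
 \frac{\Pr[S=t+2]}{\Pr[S=t]}=\frac{d-t}{d+t+2}.
\end{equation}
In particular, $\Pr[S\ge t-2]\le3\Pr[S\ge t]$ for such $t\le d/3$.

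Let $t_0$ be the largest point of the support with $n\Pr[S\ge t_0]\ge1/\rho$. Then $t_0\le2\rho d\le d/5$, so $n\Pr[S\ge t_0]\le3/\rho$. Also $\Pr[M<t_0]\le e^{-1/\rho}\le\rho$. If $M\ge t_0$, then $\Gamma\le\sum_j\min\{1,e^{\beta(S_j-t_0)}\}$. For $\beta\ge1$, this sum has mean at most
\[
 \frac3\rho\sum_{k\ge0}(3e^{-2\beta})^k\le\frac6\rho .
\]
By Markov's inequality, the set $\mathcal G$ of score vectors with $\Gamma\le6/\rho^2$ and $M\le2\rho d$ has probability at least $1-3\rho$.

Now map each vector in $\mathcal G$ to the vector obtained by adding $2$ to its first maximal score. This map is injective and multiplies $\Gamma$ by $e^{-2\beta}$. By \eqref{eq:ratio}, it multiplies the probability of each vector by at least $1-5\rho$. So with probability at least $1-8\rho$ we have $\Gamma\le6e^{-2\beta}/\rho^2$, which is at most $\rho$ for large $C_B$. On that event $\sum_jP_{ij}^2\ge1-2\rho$, and the second bound follows.
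\end{proof}

Since $V$ is independent of $P$, the lemma gives
\[
 \sigma^2=\theta(1-\theta)\,\E\sum_jP_{1j}^2\ge(1-\delta)\theta(1-\theta).
\]

\paragraph{Preparing the algorithm.}
We may assume $W\le n^2$, $s\le n^{1/9}$ and $h\le\log n$, since otherwise the claimed lower bound is negative. Clip the outputs to $[0,1]$. One execution touches at most $n^{2.2}$ cells. Hash the cells of each round at random to $n^7$ locations. Two touched cells collide with probability at most $n^{-2}$, so the error grows by at most $n^{-2}$. Fix the best hash function and coins. The algorithm is now deterministic and has at most $n^8$ non-input cells.

Finally, add a round with $n$ processors, the $i$-th of which reads query $i$ and output cell $i$. By Proposition~\ref{prop:join}, the extended algorithm joins $(u,w)\sim\nu_\rho$ with probability at most
\[
 \pi:=2W(s\log n)^{18h}n^{-2+14\rho}.
\]

\paragraph{An advantage requires using an attended value.}
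Choose $i\in[n]$ and $k\in[d]$ uniformly. Draw $J$ from row $i$ of $P$, independently of $V$. Let $T'$ be the output after resampling the row $V_J$, and put $\kappa=\Pr[T_i\ne T'_i]$.

The variables $\tau=T_{ik}-\theta$ and $\tau'=T'_{ik}-\theta$ have the same law. Given $Q,K,i,k,J$, the variable $\tau'$ is independent of the original $V_{Jk}$. By Cauchy--Schwarz,
\[
 \E[\tau(Y_{ik}-\theta)]=\E[\tau(V_{Jk}-\theta)]=\E[(\tau-\tau')(V_{Jk}-\theta)]\le2\|\tau\|_2\sqrt\kappa .
\]
Consequently,
\begin{equation}\label{eq:kappa}
 \E(T_{ik}-Y_{ik})^2\ge\sigma^2+\|\tau\|_2^2-4\|\tau\|_2\sqrt\kappa\ge\sigma^2-4\kappa .
\end{equation}

\paragraph{Attended values are rarely used.}
Let $j\in[n]$ be uniform, and let $\mathcal A$ be the event that resampling $V_j$ changes $T_i$. Lemma~\ref{lem:scores} and $P_{ij}\le1$ give
\[
 \kappa\le2n^{-2}+n\Pr[\mathcal A\text{ and }S_{ij}\ge\rho d].
\]
Let $\Pr_\rho$ denote the same experiment with $(a_i,b_j)$ drawn $\rho$-correlated. Its density with respect to the original experiment is $(1+\rho)^{(d+S_{ij})/2}(1-\rho)^{(d-S_{ij})/2}$. When $S_{ij}\ge\rho d$, this is at least $e^{dI(\rho)}\ge n^{1-\varepsilon}$. Hence
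\[
 \kappa\le2n^{-2}+n^{\varepsilon}\Pr\nolimits_\rho[\mathcal A].
\]

Under $\Pr_\rho$, the two inputs being compared can be generated as $X^{uw}$ and $X^{uw'}$. Here $(u,w)\sim\nu_\rho$, and $w'$ is $w$ with a fresh value. If $T_i$ differs on these inputs, then on one of them it differs from $T_i(X^u)$. By symmetry,
\[
 \Pr\nolimits_\rho[\mathcal A]\le2\Pr[T_i(X^{uw})\ne T_i(X^u)].
\]
On the last event, the $i$-th added processor depends on $w$. It also depends on $u$ unless the new query equals the old one, which has probability $2^{-d}$. Therefore $\Pr_\rho[\mathcal A]\le2(\pi+n^{-2})$.

By \eqref{eq:kappa}, the error of the original algorithm is at least $\sigma^2-O(n^{\varepsilon}\pi)$, with an absolute implied constant. Since $\varepsilon+14\rho<q$, the theorem follows for large $n$. \qed

\subsection{Proofs of Corollaries~\ref{cor:uniform} and~\ref{cor:ov}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
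Choose $\delta>0$ with $(1-\delta)/4>\eta_{\rm abs}^2$ and $1-\delta>\eta_{\rm rel}$. Apply Theorem~\ref{thm:shallow} with $q/2$ in place of $q$, adding idle processors if needed. A shallow algorithm that improves on $\sigma^2$ by a constant then has at least $n^{2-q/2-o(1)}$ processors. An entrywise guarantee gives such an improvement for $\theta=1/2$.

For a relative guarantee, take $\theta=\delta$. Run the algorithm once for each column $k$, treating the other columns of $V$ as zero, and keep column $k$ of its output. One more round collects the rows. The new algorithm is shallow and has $dW+n$ processors.

The exact output of run $k$ has the single nonzero column $Ye_k$, so all its Schatten norms equal $\|Ye_k\|_2$. Every Schatten norm of the error is at least the Euclidean norm of its $k$-th column. Summing over $k$ gives
\[
 \frac1{nd}\E\|T-Y\|_F^2\le\eta_{\rm rel}^2\,\E Y_{11}^2\le\eta_{\rm rel}^2\,\delta .
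\]
Since $\sigma^2\ge(1-\delta)^2\delta$, this is again a constant improvement.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ov}]
Let $\rho=q/16$ and $d=\lceil24\rho^{-2}\log n\rceil$. Let $f(X)$ indicate that $\ip{a_i}{b_j}\ge\rho d/2$ for some $i,j$. By Hoeffding's inequality, an independent pair passes this threshold with probability at most $n^{-3}$, and a $\rho$-correlated pair fails it with probability at most $n^{-3}$. Each of $X,X^u,X^w$ has independent entries. So with probability $1-o(1)$, the function $f$ is $0$ on these three inputs and $1$ on $X^{uw}$, and any cell that determines $f$ joins $u$ and $w$. By Proposition~\ref{prop:join}, a shallow algorithm for $f$ with at most $n^8$ non-input cells has $W\ge n^{2-14\rho-o(1)}$.

We reduce $f$ to Orthogonal Vectors by guessing block inner products, as in \cite{CW19}. Cut the coordinates into $\lceil d/k\rceil$ blocks of length at most $k$. For a large constant $k$, there are at most $(k+1)^{\lceil d/k\rceil}\le n^{\rho}$ possible lists $z$ of block inner products. For each $z$ with sum at least $\rho d/2$, build an instance whose coordinates are pairs of a block $r$ and a sign pattern $\xi$ on it. The vector for $a_i$ is $1$ exactly where $\xi$ equals block $r$ of $a_i$. The vector for $b_j$ is $1$ exactly where the inner product of $\xi$ with block $r$ of $b_j$ differs from $z_r$.

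These two vectors are orthogonal if and only if $z$ is the list of block inner products of $a_i$ and $b_j$. So $f$ is an OR of at most $n^{\rho}$ instances of dimension at most $2^k\lceil d/k\rceil=O(\log n)$. Every bit of every instance is a function of one input cell.

Suppose a circuit for these instances has $G\le n^2$ wires. Simulate it with one cell per gate and one processor per wire. The processor reads the source of its wire, and writes to the target if the wire carries $1$ into an OR gate, or $0$ into an AND or NOT gate. One more round computes the OR over $z$. This gives a shallow algorithm for $f$ with $W\le n^{\rho}(G+1)$. Hence $G\ge n^{2-15\rho-o(1)}\ge n^{2-q}$.
\end{proof}

\end{document}
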